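# A short proof of the convergence at every time in the homogenization of linear parabolic Dirichlet problems with varying coefficients and domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Calvo-Jurado and Casado-Díaz proved that, in the homogenization of linear parabolic Dirichlet problems with varying coefficients and domains, the solutions converge strongly in $L^2$ at every time. We give a short proof under their assumptions: uniformly elliptic and bounded coefficients, arbitrary open subsets of a bounded open set (or capacitary measures on it), zero initial datum, and a fixed right-hand side in $L^2(0,T;H^{-1})$. The proof consists in averaging one energy inequality with a logarithmic weight. It starts from the weak convergence of the solutions only, and it gives convergence uniformly in time. Their existence theorem for relaxed optimal design problems, with a lower semicontinuous cost and a set of controls stable by homogenization, follows.

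## 1. Introduction

This note deals with the convergence, at each fixed time, of the solutions of parabolic problems in which the material and the domain both change. Let $\Omega\subset\mathbb R^N$ be bounded and open, $T>0$ and $f\in L^2(0,T;H^{-1}(\Omega))$. Given arbitrary open sets $\Omega_n\subset\Omega$ and uniformly elliptic and bounded matrices $A_n$, the model problem is

$$
\begin{cases}
\partial_t y_n-\operatorname{div}\big(A_n(x,t)\nabla y_n\big)=f&\text{in }\Omega_n\times(0,T),\\
y_n=0&\text{on }(\Omega_n\times\{0\})\cup(\partial\Omega_n\times(0,T)).
\end{cases}\tag{1.1}
$$

In the limit, a zero order term carried by a measure may appear. One therefore works with the larger class of problems

$$
\begin{cases}
y\in L^2(0,T;H^1_0(\Omega)\cap L^2_\mu(\Omega)),\qquad y(0)=0,\\[2pt]
\displaystyle\langle\partial_t y,v\rangle+\int_\Omega A\nabla y\cdot\nabla v\,dx+\int_\Omega Fyv\,d\mu=\langle f,v\rangle\quad\text{in }\mathcal D'(0,T),\\[2pt]
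\forall v\in H^1_0(\Omega)\cap L^2_\mu(\Omega),
\end{cases}\tag{1.2}
$$

where $\mu$ does not charge sets of zero capacity and $F(x,t)$ lies between two positive constants. As in Dal Maso and Mosco [5], one recovers (1.1) by setting $\mu(B)=+\infty$ if $B\setminus\Omega_n$ has positive capacity, and $\mu(B)=0$ otherwise. For elliptic problems with varying operators and domains, see [2,6]. For parabolic problems, see [11] (a fixed operator in arbitrary open sets) and [7,9] (open sets converging to a limit domain).

The class (1.2) is known to be compact under homogenization (Theorem 3.1 below). Taking this as their starting point, Calvo-Jurado and Casado-Díaz [3, Proposition 3.2] showed that the solutions converge in $L^2(\Omega)$ for every $t\in[0,T]$, and they deduced an existence theorem in optimal design [3, Theorem 4.1]. These are the two results that we reprove. The obstacle is that the equation bounds $\partial_t y_n$ only in a dual space depending on $n$.

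The proof in [3] is the only one that we know in this generality. It extends the problems beyond $T$ and averages over two time windows, one of which depends on $n$. It must then exclude concentration of the energy of $y_n$ near $t$. This is done by proving the convergence of the localized energies, by means of the homogenized equation and of the previously established strong convergence in $L^2(\Omega\times(0,T))$.

None of these steps is needed here. We average $y_n(t-\tau)$ over $h^2<\tau<h$ with the weight $d\tau/\tau$. The bound on the *total* energy already shows that this average is close to $y_n(t)$, uniformly in $n$ and $t$, and the averages converge by Rellich's theorem.

The ingredients have earlier sources. The test function $y(\cdot)-y(s)$ is the one used in [3]. Comparison with a time average is a standard route to compactness, see Simon [10]. The use of the divergence of $\int_0^1 d\tau/\tau$ against a finite energy is the device of the Courant–Lebesgue lemma [4]. Our contribution is the observation that this weight makes the study of the local energies unnecessary.

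## 2. Notations

Throughout, $\Omega\subset\mathbb R^N$ is a bounded open set, $T>0$, $\beta>\alpha>0$ and $Q_T=\Omega\times(0,T)$. The norm of $L^2(\Omega)$ is written $\|\cdot\|$. The space $H^1_0(\Omega)$ is normed by $\|\nabla v\|$, and $\|\cdot\|_{-1}$ is the dual norm on $H^{-1}(\Omega)$. Functions of $H^1_0(\Omega)$ are taken quasi-continuous.

As in [3], $\mathcal M^2_0(\Omega)$ consists of the nonnegative, possibly infinite, Borel measures which do not charge sets of zero capacity and are outer regular with respect to quasi-open sets. For $\mu\in\mathcal M^2_0(\Omega)$, the space $V_\mu=H^1_0(\Omega)\cap L^2_\mu(\Omega)$ is a separable Hilbert space (see [1]) for the norm

$$\|v\|_\mu^2=\int_\Omega|\nabla v|^2dx+\int_\Omega v^2\,d\mu .$$

**Definition 2.1.** A triple $d=(A,F,\mu)$ is *admissible* if

(i) $A\in L^\infty(Q_T)^{N\times N}$, with $A\xi\cdot\xi\ge\alpha|\xi|^2$ and $A^{-1}\xi\cdot\xi\ge\beta^{-1}|\xi|^2$ for all $\xi\in\mathbb R^N$, a.e. in $Q_T$;

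(ii) $\mu\in\mathcal M^2_0(\Omega)$, and $F$ is measurable with $\alpha\le F\le\beta$, $(\mu\otimes dt)$-a.e. in $Q_T$.

Condition (i) gives $|A\xi|\le\beta|\xi|$. Hence the form

$$a(t;u,v)=\int_\Omega A(x,t)\nabla u\cdot\nabla v\,dx+\int_\Omega F(x,t)uv\,d\mu$$

satisfies, for a.e. $t$ and all $u,v\in V_\mu$,

$$a(t;u,u)\ge\alpha\|u\|_\mu^2,\qquad |a(t;u,v)|\le\beta\|u\|_\mu\|v\|_\mu .\tag{2.3}$$

**Remark 2.2.** We use two classical facts (see [8, Chapter XVIII]), taking the closure of $V_\mu$ in $L^2(\Omega)$ as pivot space.

(a) If $z\in L^2(0,T;V_\mu)$ and $\partial_tz\in L^2(0,T;V_\mu')$, then $z\in C^0([0,T];L^2(\Omega))$, and $\|z\|^2$ is absolutely continuous with derivative $2\langle\partial_tz,z\rangle$.

(b) For $d$ admissible and $f\in L^2(0,T;H^{-1}(\Omega))$, problem (1.2) has a unique solution $y$. It satisfies $\partial_ty\in L^2(0,T;V_\mu')$ and $\partial_ty+a(t;y,\cdot)=f$ in $V_\mu'$ for a.e. $t$.

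We denote this solution by $y(d,f)$, and we always use its continuous representative.

## 3. Homogenization results

The setting of [3] is the following earlier compactness theorem, which is quoted there without proof [3, Theorem 3.1]. We do not reprove it, and the proof of Proposition 3.2 does not use it.

**Theorem 3.1.** *Every sequence of admissible triples has a subsequence $d_n$ for which there is an admissible $d$ such that, for all $f\in L^2(0,T;H^{-1}(\Omega))$, $y(d_n,f)$ tends to $y(d,f)$ weakly in $L^2(0,T;H^1_0(\Omega))$ and strongly in $L^2(Q_T)$.*

The main result of [3] is that, in this situation, the solutions also converge in $L^2(\Omega)$ at every $t\in[0,T]$. It is contained in the next statement.

**Proposition 3.2.** *Let $d_n$ and $d$ be admissible, let $f\in L^2(0,T;H^{-1}(\Omega))$, and set $y_n=y(d_n,f)$, $y=y(d,f)$. If $y_n\rightharpoonup y$ weakly in $L^2(0,T;H^1_0(\Omega))$, then*

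$$y_n(t)\to y(t)\quad\text{in }L^2(\Omega),\qquad\forall t\in[0,T],\tag{3.4}$$

*and the convergence is uniform in $t$.*

**Proof.** We extend $f$, $y$ and $y_n$ by zero for $t<0$. Fix $v\in V_\mu$ and test the equation for $y$ with $z=y-v$. Since $\partial_tz=\partial_ty$, Remark 2.2 and (2.3) give, a.e. in $(0,T)$,

$$\frac12\frac{d}{dt}\|z\|^2+a(t;z,z)=\langle f,z\rangle-a(t;v,z)\le\big(\|f\|_{-1}+\beta\|v\|_\mu\big)\|z\|_\mu .$$

By coercivity and Young's inequality,

$$\frac{d}{dt}\|y-v\|^2+\alpha\|y-v\|_\mu^2\le\frac1\alpha\big(\|f\|_{-1}+\beta\|v\|_\mu\big)^2.\tag{3.5}$$

The choice $v=0$ gives the usual bound

$$\int_0^T\|y\|_\mu^2\,dr\le\frac1{\alpha^2}\int_0^T\|f\|_{-1}^2\,dr.\tag{3.6}$$

Now fix any $t\in[0,T]$. For a.e. $\tau>0$, the function $v=y(t-\tau)$ belongs to $V_\mu$, and $y-v$ vanishes at the time $\max\{t-\tau,0\}$. Integrating (3.5) from that time to $t$, we get

$$\|y(t)-y(t-\tau)\|^2\le\frac2\alpha\int_{t-\tau}^t\|f\|_{-1}^2\,dr+\frac{2\beta^2}{\alpha}\,\tau\,\|y(t-\tau)\|_\mu^2.\tag{3.7}$$

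For $0<h<1$, we average (3.7) against the probability density

$$k_h(\tau)=\frac{\chi_{(h^2,h)}(\tau)}{\tau\,|\log h|},$$

which cancels the factor $\tau$ in the last term. Writing $(k_h*y)(t)=\int k_h(\tau)y(t-\tau)\,d\tau$, we obtain from Jensen's inequality and (3.6)

$$\|y(t)-(k_h*y)(t)\|^2\le\frac2\alpha\sup_{0\le s\le T}\int_{s-h}^s\|f\|_{-1}^2\,dr+\frac{2\beta^2}{\alpha^3|\log h|}\int_0^T\|f\|_{-1}^2\,dr=:\omega(h)^2.\tag{3.8}$$

Since $\|f\|_{-1}^2$ is integrable, $\omega(h)\to0$ as $h\to0$. The function $\omega$ does not depend on the admissible triple, so (3.8) also holds for every $y_n$. Therefore

$$\|y_n(t)-y(t)\|\le2\omega(h)+\big\|\big(k_h*(y_n-y)\big)(t)\big\|.\tag{3.9}$$

As $k_h\in L^2(\mathbb R)$, the linear map $u\mapsto(k_h*u)(t)$ is bounded from $L^2(0,T;H^1_0(\Omega))$ into $H^1_0(\Omega)$. By Rellich's theorem it is compact into $L^2(\Omega)$, so the last term in (3.9) tends to zero for fixed $h$. Letting $n\to\infty$ and then $h\to0$ proves (3.4).

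Finally, for fixed $h$ the functions $k_h*(y_n-y)$ are equicontinuous from $[0,T]$ into $L^2(\Omega)$, because

$$\|(k_h*u)(t)-(k_h*u)(t')\|\le\|k_h(t-\cdot)-k_h(t'-\cdot)\|_{L^2(\mathbb R)}\,\|u\|_{L^2(Q_T)} .$$

Their convergence to zero is thus uniform, and by (3.9) so is the convergence in (3.4). $\square$

**Remark 3.3.** Averaging (3.7) with the constant weight $1/h$ on $(0,h)$ would lead to the local energy $\int_{t-h}^t\|y_n\|^2_{\mu_n}dr$, which (3.6) does not make small uniformly in $n$. This is the quantity that has to be estimated in [3]. The weight $k_h$ replaces it by the total energy divided by $|\log h|$.

**Remark 3.4.** It is not necessary to know that the weak limit solves an equation. If $y_n=y(d_n,f)$ converges weakly in $L^2(0,T;H^1_0(\Omega))$ to any function, then (3.9), written with $y_m$ in place of $y$, shows that $y_n$ is a Cauchy sequence in $C^0([0,T];L^2(\Omega))$. By (3.6), for fixed $f$ the set $\{y(d,f): d\text{ admissible}\}$ is therefore relatively compact in $C^0([0,T];L^2(\Omega))$.

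## 4. Existence of solutions in optimal design

Let $\mathcal E$ be a set of admissible triples, which describes the available materials and (relaxed) shapes. Given $f\in L^2(0,T;H^{-1}(\Omega))$ and a cost

$$J:X\to\mathbb R,\qquad X=L^2(0,T;H^1_0(\Omega))\cap C^0([0,T];L^2(\Omega)),$$

we consider the control problem

$$\min_{d\in\mathcal E}J\big(y(d,f)\big).\tag{4.10}$$

Following [3], $\mathcal E$ is called *stable by homogenization* if every limit of problems (1.2) with data in $\mathcal E$ is again such a problem. That is, whenever $d_n\in\mathcal E$ and $y(d_n,g)$ converges weakly in $L^2(0,T;H^1_0(\Omega))$ for every $g\in L^2(0,T;H^{-1}(\Omega))$, there is $d\in\mathcal E$ such that the limit is $y(d,g)$ for every $g$. By Theorem 3.1 an admissible $d$ with this property always exists, so the condition only asks that it can be chosen in $\mathcal E$.

**Theorem 4.1.** *Let $\mathcal E$ be nonempty and stable by homogenization. Assume that $J(u)\le\liminf J(u_n)$ whenever $u_n,u\in X$ satisfy*

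$$u_n\rightharpoonup u\ \text{ in }L^2(0,T;H^1_0(\Omega)),\qquad u_n\to u\ \text{ in }C^0([0,T];L^2(\Omega)).\tag{4.11}$$

*Then (4.10) has a solution for every $f\in L^2(0,T;H^{-1}(\Omega))$.*

**Proof.** Let $d_n$ be a minimizing sequence. By (3.6), the linear maps $g\mapsto y(d_n,g)$ have norm at most $1/\alpha$ from the separable space $L^2(0,T;H^{-1}(\Omega))$ into the Hilbert space $L^2(0,T;H^1_0(\Omega))$. After a diagonal extraction, $y(d_n,g)$ converges weakly for all $g$ in a countable dense set, and hence for all $g$. By stability, there is $d\in\mathcal E$ with $y(d_n,f)\rightharpoonup y(d,f)$. Proposition 3.2 shows that this convergence holds in the sense of (4.11). Thus $J(y(d,f))\le\liminf J(y(d_n,f))$, and $d$ is a minimizer. $\square$

In [3, Theorem 4.1], lower semicontinuity is required along all the sequences which are bounded in $L^\infty(0,T;L^2(\Omega))$ and converge weakly in $L^2(0,T;H^1_0(\Omega))$, strongly in $L^2(Q_T)$, and strongly in $L^2(\Omega)$ at each time. A sequence satisfying (4.11) has all these properties, so that theorem is contained in the one above.

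For sets which are not stable, we also recover the relaxation result [3, Proposition 4.3]. This is the only proof in which we invoke Theorem 3.1.

**Definition 4.2.** The *closure by homogenization* $C_H(\mathcal E)$ is the set of admissible $d$ for which there are $d_n\in\mathcal E$ with $y(d_n,g)\rightharpoonup y(d,g)$ in $L^2(0,T;H^1_0(\Omega))$ for every $g\in L^2(0,T;H^{-1}(\Omega))$.

**Proposition 4.3.** *Let $\mathcal E$ be a nonempty set of admissible triples, and let $J$ be sequentially continuous for the convergence (4.11). Then, for every $f\in L^2(0,T;H^{-1}(\Omega))$,*

$$\min_{d\in C_H(\mathcal E)}J\big(y(d,f)\big)=\inf_{d\in\mathcal E}J\big(y(d,f)\big),$$

*and the minimizers on the left are exactly the limits, in the sense of Definition 4.2, of minimizing sequences on the right.*

**Proof.** If $d\in C_H(\mathcal E)$ and $d_n$ is as in Definition 4.2, Proposition 3.2 gives $J(y(d,f))=\lim J(y(d_n,f))$. This value is at least the infimum over $\mathcal E$, with equality if and only if $d_n$ is a minimizing sequence. By Theorem 3.1, every minimizing sequence has a subsequence with a limit in $C_H(\mathcal E)$, so equality is attained. $\square$

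**Remark 4.4.** Both results apply to the terminal cost $\|y(T)-y_d\|^2$, with $y_d\in L^2(\Omega)$. Since the convergence in Proposition 3.2 is uniform, they also apply to $\max_{0\le t\le T}\|y(t)-y_d(t)\|$, with $y_d\in C^0([0,T];L^2(\Omega))$.
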